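\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\usepackage{enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{An Elementary Proof of the Capacity Regions of Gaussian Biometric Identification Systems With Noisy Enrollment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yachongka, Yagi, and Oohama determined the capacity regions of the generated- and chosen-secret biometric identification systems for a memoryless scalar Gaussian source observed through Gaussian channels. We give a short, self-contained proof of both regions that does not invoke the entropy power inequality, typical sets, a Markov lemma, or a selection lemma. One inequality, derived from the fact that conditioning reduces entropy, gives both the converse and the privacy analysis of the code. The code is a greedy partition into equiprobable cells, so its key is exactly uniform and exactly independent of the helper data. Like the original converse, ours needs a restriction on the alphabet of a generated key. It suffices that its log-size exceed the key entropy by at most a constant times the block length.
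\end{abstract}

\section{Introduction}
The information-theoretic study of biometric identification systems (BIS) goes back to the identification capacity found in \cite{willems}. For discrete sources, secret keys and privacy were treated in \cite{itw} with noiseless enrollment and in \cite{onur}, \cite{vy} with noisy enrollment. Yachongka, Yagi, and Oohama \cite{yyo} (see also \cite{yyoj}) settled the Gaussian case with noisy enrollment. The converse in \cite{yyo} rests on the conditional entropy power inequality (EPI) \cite{bergmans}. Its achievability part combines a random codebook with the modified typical sets of \cite{itw}, a continuous extension of an entropy bound from \cite{kitti}, and the selection lemma \cite{BB}. Later work on related Gaussian models \cite{both}, \cite{eve} also relies on the EPI, and \cite{eve} obtains strong secrecy by information-spectrum bounds and privacy amplification.

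Here we prove the theorem of \cite{yyo}, with its tacit restriction on the key alphabet made explicit (Remark~\ref{rem:alphabet}), from two short lemmas. Lemma~\ref{lem:contract} bounds the information that survives Gaussian noise. The inequality is a known consequence of the EPI \cite{oohama}, \cite{courtade}, and the relevant case of the EPI can be derived by estimation theory \cite{guo} or by transport maps \cite{rioul}. We obtain it from the chain rule for an exchangeable sequence, that is, from the argument behind Han's inequality \cite{han}. The closest precedent we know is the linear contraction bound for sums of i.i.d.\ variables in \cite{kn}; giving the summands a common Gaussian component produces the sharp nonlinear bound. Lemma~\ref{lem:cells} cuts $\mathbb{R}^n$ into cells of equal probability, almost all of which lie in narrow cones. It combines covering by spherical caps \cite{wyner}, greedy covering \cite{stein}, and the equiprobable quantization used in scalar zero-leakage helper data schemes \cite{groot}.

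These lemmas remove most of the analysis of the code. The secrecy rate and secrecy-leakage conditions hold by construction, and Lemma~\ref{lem:contract} bounds the privacy-leakage from the number of cells. Only the error probability needs an averaging argument. As a by-product, both regions are achieved with zero secrecy-leakage, a property obtained for discrete single-user systems in \cite{baur}. We retain from \cite{yyo} the reversal of the enrollment channel and the plan, also found in \cite{onur}, of applying one entropy inequality to each of the two channels. Binning \cite{wz} and the one-time pad \cite{itw} play their usual roles.

\section{System Model and Converted System}
\subsection{Notation and System Model}
Logarithms are natural and $[1:M]=\{1,\dots,M\}$. Sequences of length $n$ are regarded as vectors in $\mathbb{R}^n$ and written without a superscript. A \emph{standard} vector has i.i.d.\ $\mathcal{N}(0,1)$ coordinates, and $\mu$ denotes its law. The function
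\begin{align}
C(r)=\frac12\log\frac{1}{1-r^2}
\end{align}
is a continuous increasing bijection from $[0,1)$ to $[0,\infty)$.

\begin{Definition}\label{def:corr}
For $0\le\tau\le1$, a pair $(A,B)$ is \emph{$\tau$-correlated} if $B=\tau A+\sqrt{1-\tau^2}\,G$, where $A$ and $G$ are independent standard vectors.
\end{Definition}

The users, keys, and helper data range over the finite sets $\mathcal{I}=[1:M_I]$, $\mathcal{S}=[1:M_S]$, and $\mathcal{J}=[1:M_J]$. User $i$ has bio-data $X_i$ and is enrolled through $Y_i$. Later an unknown user $W$, chosen independently of all data, is observed through $Z$:
\begin{align}
Y_i&=\rho_1X_i+\sqrt{1-\rho_1^2}\,N_i,\\
Z&=\rho_2X_W+\sqrt{1-\rho_2^2}\,N_0.
\end{align}
Here $|\rho_1|,|\rho_2|<1$, and the $X_i$, the $N_i$, and $N_0$ are independent standard vectors. Changing the signs of $Y_i$ and $Z$ if necessary, we take $\rho_1,\rho_2\ge0$. We put $\rho=\rho_1\rho_2$.

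One encoder $e$ serves all users. In the generated-secret model, $(S(i),J(i))=e(Y_i)$. In the chosen-secret model, the keys $S(i)$ are uniform on $\mathcal{S}$ and independent of each other and of the vectors above, and $J(i)=e(Y_i,S(i))$. The encoder may use fresh private randomness for each user. From $Z$ and $\bm{J}=(J(1),\dots,J(M_I))$, the decoder forms an estimate $(\widehat W,\widehat S)$ of $(W,S(W))$.

\subsection{Converted System}
Write $X,Y,S,J$ for the variables of user $W$, and let $T=(S,J)$. The law of a $\tau$-correlated pair is symmetric in its two members, so, as in \cite{yyo}, we may regard $Y$ as the input of the system. Both models have the following properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $T-Y-X-Z$ is a Markov chain. The pairs $(Y,X)$, $(X,Z)$, and $(Y,Z)$ are $\rho_1$-, $\rho_2$-, and $\rho$-correlated, respectively. In particular, $I(T;Z)\le I(Y;Z)=nC(\rho)$.
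\item Given $W=i$, the tuple $(T,Y,X,Z)$ is independent of the other users' helper data, and its law does not depend on $i$.
\end{enumerate}

\section{Statement of Results}
\subsection{Problem Formulation}
\begin{Definition}\label{def:ach}
A nonnegative tuple $(R_I,R_S,R_J,R_L)$ of identification, secrecy, storage, and privacy-leakage rates is \emph{achievable} if there is a constant $\kappa$ such that, for every $\delta>0$ and all large $n$, some code satisfies, for all $i\in\mathcal{I}$,
\begin{align}
\Pr\{(\widehat W,\widehat S)\ne(i,S(i))\mid W=i\}&\le\delta,\label{error}\\
\log M_I&\ge n(R_I-\delta),\label{id}\\
H(S(i))&\ge n(R_S-\delta),\label{key}\\
\log M_J&\le n(R_J+\delta),\label{storage}\\
I(S(i);J(i))&\le n\delta,\label{secrecy}\\
I(X_i;J(i))&\le n(R_L+\delta),\label{privacy}\\
\log M_S-H(S(i))&\le n\kappa.\label{alphabet}
\end{align}
The capacity regions $\mathcal{R}_G$ and $\mathcal{R}_C$ are the sets of achievable tuples in the generated- and chosen-secret models.
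\end{Definition}

\begin{Remark}\label{rem:alphabet}
Conditions \eqref{error}--\eqref{privacy} are those of \cite{yyo}. Condition \eqref{alphabet} is automatic for chosen keys. For generated keys it holds if the key is nearly uniform or if $\frac1n\log M_S$ is bounded. We use it only to show that the Fano term is negligible. The converse of \cite{yyo} takes $\frac{\delta}{n}\log(M_IM_S)\to0$ for granted, and our proof applies equally with that convention in place of \eqref{alphabet}.

Some such convention is necessary. Take $M_I=M_J=1$, let $S=1$ outside an event of probability $\delta$, and split that event into $\lceil e^{nR_S/\delta}\rceil$ equiprobable further key values. With $\widehat S=1$, this code satisfies \eqref{error}--\eqref{privacy} for $(0,R_S,0,0)$, however large $R_S$ is.
\end{Remark}

\subsection{Main Result}
\begin{Theorem}\label{th}
The region $\mathcal{R}_G$ consists of the nonnegative tuples that satisfy, for some $0\le r<1$,
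\begin{align}
R_I+R_S&\le C(\rho r),\label{RS}\\
R_J&\ge C(r)-C(\rho r)+R_I,\label{RJ}\\
R_L&\ge C(\rho_1r)-C(\rho r)+R_I.\label{RL}
\end{align}
The region $\mathcal{R}_C$ has the same description with \eqref{RJ} replaced by
\begin{align}
R_J\ge C(r).\label{RJC}
\end{align}
In both models, every tuple of the region is achieved by deterministic codes in which $S(i)$ is uniform on $\mathcal{S}$ and $I(S(i);J(i))=0$.
\end{Theorem}

Setting $\alpha=1-r^2\in(0,1]$ gives
\begin{align*}
C(\tau r)=\frac12\log\frac{1}{\alpha\tau^2+1-\tau^2},\qquad \tau\in\{1,\rho_1,\rho_1\rho_2\},
\end{align*}
so these are exactly the regions of \cite[Theorem~1]{yyo}. The last sentence of Theorem~\ref{th} is an addition to that result.

\section{Proof of the Region $\mathcal{R}_G$}
We begin with the inequality used in both parts of the proof.

\begin{Lemma}\label{lem:contract}
Let $(A,B)$ be $\tau$-correlated, and let $T$ be a finite-valued random variable such that $T-A-B$ is a Markov chain. If $I(T;A)=nC(r)$, then $I(T;B)\le nC(\tau r)$.
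\end{Lemma}

\noindent\emph{Proof}:
We compare $T$ with a Gaussian vector $U$ that carries the same amount of information. Put $c=r^2/(1-r^2)$, take integers $1\le k\le m$, and let $\lambda=k/m$. With independent standard vectors $U,G_1,\dots,G_m$, define
\begin{align*}
V_j=\sqrt{c/m}\;U+G_j,\qquad A_j=\frac{V_1+\dots+V_j}{\sqrt{j(1+jc/m)}},
\end{align*}
and $V^j=(V_1,\dots,V_j)$. Each $A_j$ is standard. The numerators of $A_k$ and $A_m$ have covariance $k(1+c)$ in each coordinate, so $(A_m,A_k)$ is $\tau_\lambda$-correlated, where
\begin{align*}
\tau_\lambda^2=\frac{\lambda(1+c)}{1+\lambda c}.
\end{align*}
In each coordinate, the covariance matrix of $V^k$ is the identity plus $c/m$ times the all-one matrix, and has determinant $1+\lambda c$. Hence
\begin{align}
I(U;V^k)=\frac n2\log(1+\lambda c)=nC(\tau_\lambda r).\label{UV}
\end{align}

Now generate $T$ from $A_m$ through the given channel $P_{T|A}$. Then $I(T;V^m)=I(T;A_m)=nC(r)=I(U;V^m)$, that is,
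\begin{align*}
h(V^m|T)=h(V^m|U)=m\,h(G_1).
\end{align*}
The terms $d_j=h(V_j|V^{j-1},T)$ are finite because $T$ is finite-valued, and by the chain rule their average is $h(G_1)$. Since $A_m$ is a symmetric function of $V_1,\dots,V_m$, these vectors remain exchangeable given $T$. Therefore
\begin{align*}
d_{j+1}\le h(V_{j+1}|V_2,\dots,V_j,T)=d_j.
\end{align*}
The first $k$ terms thus average at least $h(G_1)$, which means that $h(V^k|T)\ge k\,h(G_1)=h(V^k|U)$. By \eqref{UV},
\begin{align*}
I(T;A_k)\le I(T;V^k)\le I(U;V^k)=nC(\tau_\lambda r).
\end{align*}

This proves the lemma for $\tau=\tau_\lambda$. As $\lambda$ runs over the rationals in $(0,1]$, these values are dense in $[0,1]$ and include $1$. For fixed $P_{T|A}$, data processing shows that $I(T;B)$ is nondecreasing in $\tau$. Letting $\tau_\lambda\downarrow\tau$ completes the proof.
\qed

\subsection{Converse Part}\label{sec:conv}
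Given an achievable tuple, take a sequence of codes with $\delta\to0$ and $n\to\infty$. Let $W$ be uniform on $\mathcal{I}$, and put $F=H(W,S|Z,\bm{J})$. Only the average error probability will be used.

\medskip
\noindent\emph{Analysis of Identification and Secrecy Rates}:
\begin{align}
\log M_I+H(S|J)&\overset{\mathrm{(a)}}{=}H(W,S|\bm{J})\nonumber\\
&=I(W,S;Z|\bm{J})+F\nonumber\\
&\le I(W,S,\bm{J};Z)+F\nonumber\\
&\overset{\mathrm{(b)}}{=}I(T;Z)+F,\label{basic}
\end{align}
where
\begin{enumerate}[label=(\alph*)]
\item uses (P2) and the independence of $W$ and $\bm{J}$,
\item uses $I(W,\bm{J};Z|T)=0$, a consequence of (P2).
\end{enumerate}
By \eqref{secrecy}, \eqref{alphabet}, \eqref{basic}, and (P1),
\begin{align*}
\log(M_IM_S)\le F+n(C(\rho)+\delta+\kappa).
\end{align*}
Together with Fano's inequality $F\le\log2+\delta\log(M_IM_S)$, this gives $F=o(n)$.

\medskip
\noindent\emph{Analysis of Storage and Privacy-Leakage Rates}:
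For $A=Y$ and for $A=X$, the chain rule and \eqref{basic} yield
\begin{align}
I(J;A)&\ge I(T;A)-H(S|J)\nonumber\\
&\ge I(T;A)-I(T;Z)+\log M_I-F.\label{both}
\end{align}
The left side is at most $\log M_J\le n(R_J+\delta)$ for $A=Y$, and at most $n(R_L+\delta)$ for $A=X$.

Write $I(T;Y)=nC(\bar r)$. Lemma~\ref{lem:contract} gives $I(T;X)\le nC(\rho_1\bar r)$, so $I(T;X)=nC(\rho_1r)$ for some $r\in[0,\bar r]$. From $r\le\bar r$ and Lemma~\ref{lem:contract} for the chain $T-X-Z$,
\begin{align}
I(T;Y)\ge nC(r),\qquad I(T;Z)\le nC(\rho r).\label{three}
\end{align}
Insert these three relations into \eqref{basic} and \eqref{both}, and use \eqref{id}, \eqref{key}, and \eqref{secrecy}. This gives \eqref{RS}--\eqref{RL} up to $o(1)$ terms, with $r$ depending on the code. In particular $C(r)\le R_J+C(\rho)+o(1)$, so $r$ stays bounded away from $1$. Any limit point of these values of $r$ satisfies \eqref{RS}--\eqref{RL}.
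\qed

\subsection{Achievability Part}\label{sec:ach}
\noindent\emph{Overview}:
The encoder finds the cell containing $Y$ and outputs its label, which consists of a key and helper data. Each cell has an axis, and the decoder considers the cells whose axes make a small enough angle with $Z$.

Let $n\ge3$. For a unit vector $u$ and $0<\beta<1$, define the cone
\begin{align*}
\mathcal{K}(u,\beta)=\{y\in\mathbb{R}^n:\langle y,u\rangle\ge\beta\|y\|\}.
\end{align*}
The direction of a standard vector is uniform on the sphere. Hence $\mu(\mathcal{K}(u,\beta))$ is the normalized area of a cap (cf.\ \cite{shannon}),
\begin{align}
p_n(\beta)=\frac{\int_\beta^1(1-x^2)^{(n-3)/2}dx}{\int_{-1}^1(1-x^2)^{(n-3)/2}dx}=e^{-nC(\beta)+o(n)}.\label{cap}
\end{align}
The last step holds because the $n$th root of each integral tends to the maximum of $\sqrt{1-x^2}$ on its interval.

\begin{Lemma}\label{lem:cells}
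For every integer $M\ge1$ and every $0<\beta<1$, there are unit vectors $u_1,\dots,u_M$ and a measurable map $q:\mathbb{R}^n\to[1:M]$ such that, for standard $Y$, the index $q(Y)$ is uniform and
\begin{align}
\Pr\{Y\notin\mathcal{K}(u_{q(Y)},\beta)\}\le\frac{1}{Mp_n(\beta)}.\label{cover}
\end{align}
\end{Lemma}

\noindent\emph{Proof}:
Write $p=p_n(\beta)$. We choose the cells $q^{-1}(t)$ one at a time. Let $\mathcal{D}$ be the set of points not yet assigned. A cone with a uniformly random axis contains any given nonzero point with probability $p$, so some $u$ satisfies
\begin{align*}
\mu(\mathcal{D}\cap\mathcal{K}(u,\beta))\ge p\,\mu(\mathcal{D}).
\end{align*}
As long as $\mu(\mathcal{D})\ge1/(Mp)$, this intersection has a subset of measure exactly $1/M$, because $\mu$ has no atoms. Make that subset the next cell, with axis $u$.

Once $\mu(\mathcal{D})<1/(Mp)$, split $\mathcal{D}$, whose measure is a multiple of $1/M$, into cells of measure $1/M$ with arbitrary axes. (If $\mathcal{D}$ is null, add it to any cell.) Only the points of this final set $\mathcal{D}$ can lie outside their cones.
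\qed

\medskip
Fix $\delta>0$ and a nonnegative tuple satisfying \eqref{RS}--\eqref{RL}. If $\rho=0$, then $R_I=R_S=0$, and $M_I=M_S=M_J=1$ suffices. So let $\rho>0$. Increasing $R_S$ only makes the task harder, and we may assume equality in \eqref{RS}. Then \eqref{RJ} and \eqref{RL} read
\begin{align}
R_J\ge C(r)-R_S,\qquad R_L\ge C(\rho_1r)-R_S.\label{corner}
\end{align}
Choose $r<r_1<r_2<r_3<1$ such that
\begin{align}
C(r_3)<C(r)+\delta,\qquad C(\rho_1r_3)<C(\rho_1r)+\delta,\label{slack}
\end{align}
and set
\begin{gather*}
M_I=\lceil e^{nR_I}\rceil,\qquad M_S=\lceil e^{nR_S}\rceil,\\
M_J=\lceil e^{n(C(r_3)-R_S)}\rceil,\qquad M=M_SM_J.
\end{gather*}
Since $R_S<C(r_3)$, we have $\log M=nC(r_3)+o(n)$. Apply Lemma~\ref{lem:cells} with this $M$ and $\beta=r_2$. By \eqref{cap}, the bound \eqref{cover} tends to zero.

Label the cells by a bijection $t\mapsto(s_t,j_t)$ from $[1:M]$ onto $\mathcal{S}\times\mathcal{J}$, to be fixed below. The encoder maps $y$ to the label of $q(y)$. The decoder forms the list
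\begin{align*}
\mathcal{L}=\{t\in[1:M]:Z\in\mathcal{K}(u_t,\rho r_1)\}.
\end{align*}
If exactly one pair $(i,t)\in\mathcal{I}\times\mathcal{L}$ satisfies $j_t=J(i)$, it outputs $(i,s_t)$. Otherwise it outputs $(1,1)$.

\medskip
\noindent\emph{Analysis of Error Probability}:
From now on fix $W=i$, and let $Q=q(Y)$. Decoding is correct unless one of the following events occurs:
\begin{itemize}[leftmargin=2.5em]
\item[$\mathcal{E}_1$:] $Q\notin\mathcal{L}$,
\item[$\mathcal{E}_2$:] $j_t=J(i')$ for some $(i',t)\in\mathcal{I}\times\mathcal{L}$ other than $(i,Q)$.
\end{itemize}
For any labeling, their probabilities do not depend on $i$, by symmetry among the users.

The event $\mathcal{E}_1$ does not involve the labeling. By (P1), $Z=\rho Y+\sqrt{1-\rho^2}\,G$ with $G$ standard and independent of $Y$, so $\langle G,u_Q\rangle\sim\mathcal{N}(0,1)$. Outside the event in \eqref{cover},
\begin{align*}
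\langle Z,u_Q\rangle-\rho r_1\|Z\|\ge\rho r_2\|Y\|-\rho r_1\|Z\|-|\langle G,u_Q\rangle|.
\end{align*}
By the law of large numbers, the right side divided by $\sqrt n$ tends in probability to $\rho(r_2-r_1)>0$. Thus $\Pr\{\mathcal{E}_1\}\to0$.

For $\mathcal{E}_2$, draw the bijection uniformly at random, independently of everything else. Condition on $(Y,Z)$, which determines $Q$ and $\mathcal{L}$. If $i'\ne i$, then $J(i')$ is uniform for every labeling, so it equals $j_t$ with probability $1/M_J$. If $i'=i$ and $t\ne Q$, then $j_t=j_Q$ with probability $(M_S-1)/(M-1)\le1/M_J$. Since $Z$ is standard, $\mathbb{E}|\mathcal{L}|=Mp_n(\rho r_1)$. The union bound gives
\begin{align*}
\Pr\{\mathcal{E}_2\}&\le\frac{M_I\,\mathbb{E}|\mathcal{L}|}{M_J}=M_IM_S\,p_n(\rho r_1)\\
&=e^{-n(C(\rho r_1)-C(\rho r))+o(n)}\to0.
\end{align*}
Fix a labeling that is no worse than this average. The resulting code is deterministic, and its maximal error probability tends to zero.

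\medskip
\noindent\emph{Analysis of Identification and Storage Rates}:
Conditions \eqref{id} and \eqref{storage} hold for large $n$ by the choice of $M_I$ and $M_J$, together with \eqref{corner} and \eqref{slack}.

\medskip
\noindent\emph{Analysis of Secrecy Rate and Secrecy-Leakage}:
The pair $T=(S,J)$ is uniform on $\mathcal{S}\times\mathcal{J}$. Hence $H(S)=\log M_S$ and $I(S;J)=0$, which gives \eqref{key}, \eqref{secrecy}, and \eqref{alphabet} with $\kappa=0$.

\medskip
\noindent\emph{Analysis of Privacy-Leakage Rate}:
As $I(T;Y)=\log M=nC(r_3)+o(n)$, Lemma~\ref{lem:contract} gives
\begin{align*}
I(T;X)\le nC(\rho_1r_3)+o(n).
\end{align*}
By (P1), (P2), and Fano's inequality,
\begin{align*}
H(S|J,X)=H(S|\bm{J},X,Z)\le H(S|\bm{J},Z)=o(n).
\end{align*}
Since $H(S|J)=\log M_S\ge nR_S$, it follows that
\begin{align*}
I(X;J)&=I(T;X)-H(S|J)+H(S|J,X)\\
&\le n(C(\rho_1r_3)-R_S)+o(n).
\end{align*}
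By \eqref{corner} and \eqref{slack}, condition \eqref{privacy} holds for large $n$.
\qed

\section{Proof of the Region $\mathcal{R}_C$}
\subsection{Converse Part}
Section~\ref{sec:conv} applies unchanged, because (P1) and (P2) hold in both models. Now $S$ is also independent of $Y$, so \eqref{three} gives
\begin{align*}
\log M_J\ge I(J;Y|S)=I(T;Y)\ge nC(r).
\end{align*}
The same limit point therefore satisfies \eqref{RJC} as well as \eqref{RS} and \eqref{RL}.
\qed

\subsection{Achievability Part}
Conditions \eqref{RS} and \eqref{RJC} imply \eqref{RJ} with the same $r$, so the code of Section~\ref{sec:ach} is available. For $\rho=0$ the trivial code again suffices. For $\rho>0$, let $(S_G,J_G)$ be the output of that code for a user whose chosen key is $S_C$. Store
\begin{align*}
J_C=(J_G,\;S_C\oplus S_G),
\end{align*}
where $\oplus$ is addition modulo $M_S$. The decoder estimates the user and $S_G$ as before and then subtracts, so the error probability does not increase. Conditions \eqref{id}, \eqref{key}, and \eqref{alphabet} hold as before.

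The helper data take $M$ values, and $\frac1n\log M\to C(r_3)<R_J+\delta$ by \eqref{RJC} and \eqref{slack}. For each value of $S_C$, the pair $J_C$ is uniform on $\mathcal{J}\times\mathcal{S}$, so $I(S_C;J_C)=0$. Finally, $S_C$ is uniform and independent of $(X,S_G,J_G)$. Hence $S_C\oplus S_G$ is independent of $(X,J_G)$, and
\begin{align*}
I(X;J_C)=I(X;J_G)\le n(R_L+\delta)
\end{align*}
for large $n$. This completes the proof of Theorem~\ref{th}.
\qed

\section{Conclusion and Future Work}
Both capacity regions of \cite{yyo} follow from the chain rule for an exchangeable Gaussian sequence and a greedy partition into equiprobable cells. The proof also shows that exact uniformity of the key and zero secrecy-leakage cost nothing in rate. Both lemmas use the fact that all coordinates have the same correlation. It would be interesting to find equally short arguments for vector Gaussian sources and channels.

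\end{document}
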